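# Bag Equivalence of Conjunctive Regular Path Queries under Injective Semantics Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph query languages match regular patterns to trails or simple paths, and return an answer once for each match. Figueira and Romero showed that, when duplicates are ignored, containment of Conjunctive Regular Path Queries (CRPQs) is undecidable under atom-injective semantics. Equivalence is therefore undecidable too. We prove that equivalence becomes decidable when duplicates are counted. This holds for unions of two-way CRPQs under atom-injective semantics, query-injective semantics, their two trail analogues, and mixtures of these, over labelled graphs with or without duplicate edges.

If atoms are given by unambiguous automata, two inequivalent queries already differ on a database of polynomial size. The problem is then in the counting class C₌P, and it is C₌P-complete if queries may impose Boolean conditions on node equalities. For arbitrary regular expressions it is PSPACE-hard and in EXPSPACE. Comparisons of data values and shortest-path selectors are not covered.

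## 1 Introduction

Conjunctive Regular Path Queries (CRPQs) ask for tuples of nodes connected by paths whose labels belong to given regular languages. They form the navigational core of Cypher [10], GQL and SQL/PGQ [6]. In the classical semantics any path may be used, and containment and equivalence are decidable [1]. Practical languages restrict the paths, for instance to *trails*, which repeat no edge, or to *simple paths*, which repeat no node.

Figueira and Romero [9] initiated the static analysis of CRPQs under such restrictions. In their *atom-injective* semantics each atom is matched to a simple path or cycle. In their *query-injective* semantics the paths must also be disjoint. They proved that atom-injective containment is undecidable, even for Boolean queries. A Boolean query $Q_1$ is contained in $Q_2$ exactly when $Q_1\wedge Q_2$, taken on disjoint variables, is equivalent to $Q_1$. So no algorithm can check that a rewriting preserves the set of answers.

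**Duplicates.** By default, however, these languages return bags: an answer appears once per match. Keeping this number finite is a main reason for restricting paths at all. An optimizer must therefore preserve multiplicities, and the relevant notion is *bag equivalence*.

Without recursion, bag equivalence is classical. For conjunctive queries it amounts to isomorphism [2]. With unions and comparisons it is decidable in polynomial space [5] (see also [3]), and Cohen [4] recently bounded the size of counterexamples for conjunctive queries that mix sets and bags. Bag *containment* is undecidable for unions of conjunctive queries [13], and recent preprints show this for single conjunctive queries [20, 21].

For one path atom with both endpoints returned, bag equivalence is multiplicity equivalence of automata, which is decidable [16]. Martens et al. [15] compare multisets of paths over one given database. The prover GraphQE [18] establishes equivalences of Cypher queries, but models paths of unbounded length by uninterpreted functions. We know of no earlier decision procedure for joins and projections of recursive atoms under injective semantics with duplicates.

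**Contribution.** We give such a procedure. We work with one class of queries in which:

- every atom is matched to a trail, and may be required to repeat no internal node;
- any two atoms may be required to be edge-disjoint;
- any two atoms that repeat no internal node may be required to be internally node-disjoint.

The class allows backward navigation, projection and bag union. It contains both semantics of [9], the two edge-injective variants proposed there, and the per-clause edge-disjointness of Cypher. The two queries being compared need not use the same semantics.

Our main theorem bounds the size of a smallest database on which two inequivalent queries differ. Figure 1 lists the consequences. In particular, testing two queries on all databases up to a known size is a complete method.

| Atoms given by | Smallest counterexample | Bag equivalence |
|---|---|---|
| unambiguous automata, or automata whose runs are counted | at most polynomial | in C₌P; C₌P-complete with Boolean guards |
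| arbitrary regular expressions, each path counted once | at most exponential | PSPACE-hard, in EXPSPACE |

*Figure 1. Summary of Theorems 3.2 and 3.3. The results hold with and without duplicate edges. The upper bounds extend to node labels (Corollary 6.1).*

The difficulty is that the paths of different atoms can intersect any number of times. The undecidability proof of [9] uses these intersections to encode computations. We show that counting needs only polynomially many of them. The key observation is that an edge can be replaced by a linear combination of long paths, with an error that lies in a nilpotent ideal. Such errors can matter at only boundedly many places. Everywhere else there is room to replace intersections by pairwise tests, almost all of which turn out to be redundant.

Several ingredients have predecessors. Linear combinations of graphs that simulate an edge are the *connectors* of Lovász and Szegedy [14]. Interpolation with gadgets goes back to Valiant [19]. The way we discard tests follows the minimal-support argument of Frankl and Pach [11].

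**Organization.** §2 defines the queries, and §3 states the problem and the results. §4 develops a calculus of gadgets, which §5 uses to shrink counterexamples. §6 derives the complexity bounds, and §7 lists open questions.

## 2 Preliminaries

**Graph databases and paths.** A *graph database* over a finite alphabet $\Sigma$ is a finite directed multigraph with edges labelled in $\Sigma$. Loops are allowed. It is *duplicate-free* if no two edges have the same source, label and target. The databases of [9] are the duplicate-free ones.

A *path* is a sequence of consecutive steps. A step traverses an $a$-edge forwards, reading $a$, or backwards, reading $a^-$. Paths thus read words over $\Sigma^\pm=\Sigma\cup\{a^-:a\in\Sigma\}$. If a path reads $u$, we write $u^{-1}$ for the word read by its reversal. A path that visits $v_0,\dots,v_\ell$ has *internal nodes* $v_1,\dots,v_{\ell-1}$, and is *empty* if $\ell=0$. A *trail* traverses no edge twice, in either direction.

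**Queries.** An *atom* $A$ consists of two variables $x_A,y_A$, possibly equal, and a nondeterministic automaton over $\Sigma^\pm$ without ε-transitions. The *weight* of a word for $A$ is its number of accepting runs.

A *constrained CRPQ* consists of a finite set of variables, a tuple $\bar x$ of output variables, a finite family of atoms, and the following data.

- Each atom has a *kind*, which is *simple* or *trail*.
- Some pairs of distinct atoms are in *edge conflict*.
- Some pairs of distinct simple atoms are in *node conflict*.
- There is a *guard*. This is a Boolean circuit whose inputs are statements of the forms "$\mu(x)=\mu(y)$", "$\pi_A$ is empty", and, for simple atoms $A$ only, "$\mu(x)$ is an internal node of $\pi_A$".

A *match* in a database $G$ consists of a map $\mu$ from variables to nodes and, for every atom $A$, a trail $\pi_A$ from $\mu(x_A)$ to $\mu(y_A)$, such that:

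- **(M1)** the paths of atoms in edge conflict share no edge;
- **(M2)** the internal nodes of the path of a simple atom are pairwise distinct;
- **(M3)** the paths of atoms in node conflict share no internal node;
- **(M4)** the guard is true.

The weight of a match is the product of the weights of the words read by its paths.

A *query* $Q$ is a finite list of constrained CRPQs of the same arity, called its *disjuncts*. The *multiplicity* $Q(G,\bar v)$ is the total weight of all matches of all disjuncts with $\mu(\bar x)=\bar v$.

If the automata are unambiguous, for example deterministic, then $Q(G,\bar v)$ is the number of matches whose paths read words of the prescribed languages. When atoms are given by regular expressions, we always mean this number.

### 2.1 The injective semantics as special cases

Given a match, let $\sim$ be the least equivalence relation on variables such that $x_A\sim y_A$ whenever $\pi_A$ is empty. A circuit of polynomial size computes $\sim$ from the inputs of a guard.

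*Atom-injective.* All atoms are simple, and there are no conflicts. The guard says, for each $A$, that neither $\mu(x_A)$ nor $\mu(y_A)$ is internal on $\pi_A$, and that $\mu(x_A)=\mu(y_A)$ only if $x_A\sim y_A$.

*Query-injective.* All atoms are simple and pairwise in node conflict. The guard says that no $\mu(x)$ is internal on any path, and that $\mu(x)=\mu(y)$ only if $x\sim y$.

Directed simple paths and cycles are trails. So for CRPQs without backward steps, the tuples of positive multiplicity are exactly the answers described in [9] through injective and atom-injective homomorphisms from expansions.

*Atom-trail and query-trail.* All atoms have kind trail, and the guard is trivial. In the first semantics there are no conflicts. In the second, all pairs of atoms are in edge conflict.

*Mixtures.* A sequence of Cypher `MATCH` clauses puts two atoms in edge conflict when they belong to the same clause. The GQL restrictor `TRAIL` does the same for the atoms of one path pattern. The restrictor `ACYCLIC` makes them simple and puts them in node conflict, and the guard handles the nodes where they are joined.

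## 3 The bag equivalence problem

| **Problem** | Bag equivalence |
|---|---|
| **Given** | Queries $Q_1,Q_2$ of the same arity over an alphabet $\Sigma$. |
| **Question** | Is $Q_1(G,\bar v)=Q_2(G,\bar v)$ for every database $G$ and every tuple $\bar v$? |

The problem has a second version, in which $G$ ranges over duplicate-free databases. A pair $(G,\bar v)$ that violates the equality is a *counterexample*.

Unlike for conjunctive queries, equivalence does not come down to matching up isomorphic disjuncts.

**Example 3.1.** Under atom-injective semantics, the query $x\xrightarrow{a}y\wedge y\xrightarrow{b}z$ with output $(x,z)$ is equivalent to the bag union of two queries: $x\xrightarrow{ab}z$ with output $(x,z)$, and $x\xrightarrow{ab}x$ with output $(x,x)$.

For a recursive example, take the four simple atoms
$$x\xrightarrow{a^+}z,\qquad z\xrightarrow{a^+}y,\qquad x'\xrightarrow{b^+}z,\qquad z\xrightarrow{b^+}y'$$
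with output $(x,y,x',y')$. Put the two $a$-atoms in node conflict, do the same for the two $b$-atoms, and forbid $z$ as an internal node. In $Q_1$, also put the first $a$-atom in node conflict with both $b$-atoms. In $Q_2$, do so for the second $a$-atom instead.

Both queries count the pairs of an $a$-path and a $b$-path, each without repeated internal nodes, that have an internal node in common. The first query places $z$ at the first common node along the $a$-path, and the second places it at the last one. They are therefore equivalent.

From now on, $s\ge1$ is an upper bound on the arity and on the total numbers of variables, of atoms and of automaton states in $Q_1$ and $Q_2$.

**Theorem 3.2.** *Let $Q_1,Q_2$ be queries as in §2, with atoms given by automata whose runs are counted. If they have a counterexample, then they have one with $O(s^9)$ nodes and edges. If they have a duplicate-free counterexample, then they have a duplicate-free one of that size.*

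The hidden constant is absolute. Recall that GapP consists of the differences of two #P functions. The class C₌P consists of the zero sets of GapP functions, and is contained in PSPACE [8].

**Theorem 3.3.** *The following hold for both versions of bag equivalence.*

1. *For atoms given by automata whose runs are counted, and in particular for unambiguous automata, the problem is in C₌P. With arbitrary guards it is C₌P-complete.*
2. *For atoms given by regular expressions, the problem is in EXPSPACE. It is PSPACE-hard under each of the four semantics named in §2.1.*

## 4 A calculus of gadgets

Fix $Q_1$ and $Q_2$, and put
$$F(G,\bar v)=Q_1(G,\bar v)-Q_2(G,\bar v),\qquad D=s^2+3s.$$
We shall evaluate $F$ on formal linear combinations of databases. If a combination has nonzero value, then one of its terms is a counterexample.

### 4.1 The algebra of labels

For a nonempty word $u$, let $M(u)$ be the matrix whose $(p,q)$ entry counts the runs from $p$ to $q$ on $u$ in the disjoint union of all the automata. It has at most $s$ rows, and $M(uv)=M(u)M(v)$. The weight of $u$ for an atom $A$ is $\alpha_AM(u)\beta_A$, where $\alpha_A$ and $\beta_A$ are the indicator vectors of the initial and final states of $A$.

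Let $R$ be the $\mathbb Q$-span of the matrices $M(u)$ with $u$ nonempty. This is an algebra, possibly without a unit. Let $J$ be its largest nilpotent ideal. The images of the underlying vector space under $J,J^2,\dots$ decrease strictly until they vanish, so
$$J^s=0.$$
Put $B=R/J$, and write $[u]$ for the class of $M(u)$ in $B$.

We use Wedderburn's theorem [12]: a finite-dimensional algebra without nonzero nilpotent ideals is a finite product of matrix rings over division rings. Such an algebra has a unit, and for each element $b$ it contains an $r$ with $brb=b$. We allow the zero algebra. The theorem applies to $B$.

Since paths can be traversed in both directions, we keep track of two values. Let $B^{\rm op}$ be $B$ with the order of multiplication reversed. Put
$$\langle u\rangle=([u],[u^{-1}])\in B\times B^{\rm op},$$
so that $\langle uv\rangle=\langle u\rangle\langle v\rangle$. Let $S$ be the span of these pairs, and write its elements as $b=(b^+,b^-)$. The algebra $S$ is closed under exchanging the two components, since this sends $\langle u\rangle$ to $\langle u^{-1}\rangle$.

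**Lemma 4.1.**

1. *$S$ contains $\mathbf 1=(1_B,1_B)$.*
2. *For each $a\in\Sigma$ there is $r_a\in S$ with $\langle a\rangle r_a\langle a\rangle=\langle a\rangle$.*
3. *Every $b\in S$ is a linear combination of elements $\langle u\rangle$ with $3s+1\le|u|\le 2s^2(3s+1)$.*

*Proof.* Both projections of $S$ are surjective. They therefore send a nilpotent ideal of $S$ to nilpotent ideals, hence to zero. So Wedderburn's theorem applies to $S$, and its unit projects to the units of the two factors. This gives (1) and (2).

The span of the $\langle u\rangle$ with $|u|\le j$ grows strictly with $j$ until it equals $S$, and $\dim S\le2s^2$. Thus nonempty words of length at most $2s^2$ span $S$. Expanding each factor of $b=\mathbf 1^{3s}\,b$ in such words gives (3). ∎

### 4.2 Pieces and diagrams

**Pieces.** A *gadget* is a database in which some nodes are designated as *ports*. The other nodes are *inner*. A *passage* is a nonempty path from a port to a port, all of whose internal nodes are inner. A *piece* is a finite formal $\mathbb Q$-linear combination of gadgets with the same ports.

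A *request* is a sequence $\rho=((A_1,p_1,q_1),\dots,(A_m,p_m,q_m))$. Here the $p_i,q_i$ are ports and the $A_i$ are atoms of one disjunct, with repetitions allowed. A *routing* of $\rho$ in a gadget chooses, for each $i$, a passage from $p_i$ to $q_i$, which we regard as traversed by $A_i$. It must satisfy:

- **(P1)** no edge is traversed twice by one atom, or by two atoms in edge conflict;
- **(P2)** no inner node is visited twice by one simple atom;
- **(P3)** no node, whether port or inner, is visited by two atoms in node conflict.

The *exact response* of the gadget to $\rho$ is
$$\sum M(u_1)\otimes\dots\otimes M(u_m)\in R^{\otimes m},$$
where the sum ranges over all routings and $u_i$ is the word read by the $i$-th passage. The *response* is its image in $B^{\otimes m}$. For the empty request both are the scalar $1$.

Both notions extend linearly to pieces. We write $\Delta\approx\Delta'$ if the two pieces have the same response to every request.

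**Diagrams.** A *diagram* $\mathcal D$ consists of a finite set of *junctions*, a tuple of junctions called *roots*, and a finite family of pieces. Every port of every piece is attached to a junction.

Choosing one gadget from each piece, and identifying ports with their junctions, gives a database with a tuple of nodes. We call it an *instance*. Its coefficient is the product of the coefficients of the chosen gadgets. The *value* $F(\mathcal D)$ is the sum of $F$ over all instances, weighted by their coefficients. It is linear in each piece.

**Itineraries.** Consider an instance and a match in it that sends the output variables to the roots. A piece is *touched* if one of its inner nodes is in the image of $\mu$, or if it contains the first or last edge of some $\pi_A$. The paths cross an untouched piece in whole passages.

The *itinerary* of the pair (instance, match) records:

- the disjunct and the map $\mu$;
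- the touched pieces and the gadgets chosen for them;
- the paths, with each passage through an untouched piece abbreviated to the name of the piece and the ports of entry and exit.

An itinerary $I$ determines a request to each untouched piece, by listing its passages in order of atom and then of position. Let $w(I)$ be the total contribution to $F(\mathcal D)$ of the pairs with itinerary $I$. Thus
$$F(\mathcal D)=\sum_I w(I).$$
A piece is *regular* in $I$ if it is untouched and has a nonzero response to its request. Otherwise it is *irregular*.

**Lemma 4.2.** *If $w(I)\ne0$, then at most $D$ pieces are irregular in $I$.*

*Proof.* We first show that the pairs with itinerary $I$ are obtained by choosing, independently for each untouched piece, a gadget and a routing of its request.

Every such pair does give routings. Conditions (P1) and (P2) follow from the trail condition, (M1) and (M2). Condition (P3) follows from (M3), because every node of a passage through an untouched piece is internal on its path.

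Conversely, take any choice of gadgets and routings. The conditions on a match that concern edges or inner nodes of untouched pieces follow from (P1)–(P3). All other conditions, including the guard, depend only on $I$. They hold because $I$ is the itinerary of some match.

It follows that $w(I)$ is a linear function of the tensor product of the exact responses of the untouched pieces. On a pure tensor, this function equals a constant times
$$\prod_A\alpha_AM_A\beta_A .$$
Here $A$ ranges over the atoms with nonempty paths. The matrix $M_A$ is the product, in order along $\pi_A$, of the matrices of the explicit steps and the tensor factors of the abbreviated passages.

At most $3s$ pieces are touched. Suppose that $s^2$ untouched pieces have response zero. If one of them has the empty request, then its exact response is zero, and $w(I)=0$. Otherwise each of their exact responses is a sum of pure tensors with a factor in $J$. After expanding, every term has at least $s^2$ factors in $J$. There are at most $s$ atoms, so some $M_A$ contains at least $s$ of these factors. Since $J$ is an ideal, $M_A\in J^s=0$. Again $w(I)=0$. ∎

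Pieces with equal responses need not be interchangeable. The next lemma says that they can be exchanged at all but $D$ places without making the value zero.

**Lemma 4.3 (Replacement).** *Let $F(\mathcal D)\neq0$, let $\Delta_1,\dots,\Delta_t$ be distinct members of the family of pieces of $\mathcal D$, and let $\Delta_j\approx\Delta'_j$ for all $j$. Then one can replace $\Delta_j$ by $\Delta_j'$ for all but at most $D$ indices $j$ so that the value remains nonzero.*

*Proof.* Let $\mathcal D_Y$ be the diagram that keeps $\Delta_j$ for $j\in Y$ and uses $\Delta'_j$ for $j\notin Y$. Choose an inclusion-minimal $Y$ with $F(\mathcal D_Y)\ne0$.

In $\mathcal D_Y$, replace $\Delta_j$ by $\Delta_j-\Delta'_j$ for all $j\in Y$. By multilinearity and minimality, the value is unchanged. These differences have response zero to every request, so they are irregular in every itinerary. Lemma 4.2 gives $|Y|\le D$. ∎

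**Composite pieces.** A diagram without roots, in which some junctions are declared to be ports, defines a piece: the linear combination of its instances. Conversely, several pieces of a diagram can be fused into one without changing the value. A junction may become inner in this process if it is not a root and no other piece is attached to it.

Grouping routings as in the proof of Lemma 4.2 gives the following *composition rule* for the response of a composite piece. Consider every way of spelling each requested passage as a sequence of abbreviated passages through the constituents, such that (P2) and (P3) hold at the junctions. For each of these, multiply the responses of the constituents along the passages. Then add up the results.

All responses of composite pieces below are computed by this rule.

### 4.3 Wires and tests

Call a gadget *tidy* if:

- it has $O(s^3)$ nodes and edges;
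- it has no loops, and no two edges with the same pair of endpoints;
- every port is incident to exactly one edge, and these edges lead to pairwise different inner nodes.

All gadgets of wires and tests will be tidy, as is immediate from their construction.

**Lemma 4.4 (Wires).** *For $b\in S$ and $\tau\subseteq\{\text{simple},\text{trail}\}$ there is a combination $\mathrm{wire}(b,\tau)$ of tidy gadgets, with ports $p,q$, that has the following responses.*

- *To a request for a single passage by an atom whose kind is in $\tau$, it responds $b^+$ if the passage goes from $p$ to $q$, and $b^-$ if it goes from $q$ to $p$.*
- *To every other request, including the empty one, it responds $0$.*

*Proof.* We start with the case where $\tau$ contains both kinds, for which we write $\mathrm{wire}(b)$. By Lemma 4.1(3) and linearity, we may assume $b=\langle u\rangle$ with $3s+1\le|u|=O(s^3)$.

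For $0\le j\le s$, build a gadget $P_j$ as follows. Take a path with distinct nodes that reads $u$ from $p$ to $q$. For each $i=1,\dots,j$, add a second copy of steps $3i-1$ and $3i$, with a new middle node. This creates $j$ diamonds, with a single edge before and after each.

A trail that crosses a diamond and returns along its other side is stuck at an inner node. So every passage in a routing runs from one port to the other, and chooses one side of each diamond.

A request for $m$ such passages has routings only if its atoms are pairwise distinct and free of conflicts. In that case $m\le s$, and there are exactly $2^{jm}$ routings, all reading the same words. By invertibility of the Vandermonde matrix, there are rationals $c_0,\dots,c_s$ such that, for $0\le m\le s$,
$$\sum_jc_j2^{jm}=\begin{cases}1&\text{if }m=1,\\0&\text{otherwise.}\end{cases}$$
Put $\mathrm{wire}(b)=\sum_jc_jP_j$.

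Next, join $p$ to a junction $z$ by $\mathrm{wire}(b)$. Join $z$ to a junction $z'$ by two copies of $\mathrm{wire}(\mathbf 1)$, and join $z$ to $q$ by a third copy. For a nonzero response, each of the four wires must be traversed exactly once. So there is a single passage, between $p$ and $q$, and it makes the round trip to $z'$ in one of two ways. It visits $z$ twice, which (P2) permits exactly for trail atoms. Half of this piece is therefore $\mathrm{wire}(b,\{\text{trail}\})$.

Finally, put $\mathrm{wire}(b,\{\text{simple}\})=\mathrm{wire}(b)-\mathrm{wire}(b,\{\text{trail}\})$ and $\mathrm{wire}(b,\emptyset)=0$. ∎

We speak of *simple wires* and *trail wires* when $\tau$ is a singleton. A reversed wire has the responses of a wire, because $S$ is closed under exchanging components. Two wires in series, with parameters $(b,\tau)$ and $(b',\tau')$, have the responses of $\mathrm{wire}(bb',\tau\cap\tau')$.

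When two paths meet, their atoms must be compatible, but the paths may also exchange their continuations. We now separate these two effects. For atoms $A,A'$, define two symmetric functions with values in $\{0,1\}$:

- $\chi_{\rm node}(A,A')=1$ if $A$ and $A'$ are distinct simple atoms that are not in node conflict;
- $\chi_{\rm edge}(A,A')=1$ if $A$ and $A'$ are distinct and in no conflict of either sort.

Let $\mathrm{pair}(b)$ be the piece with ports $1,2,3,4$ that consists of $\mathrm{wire}(b)$ from $1$ to $2$ and another copy from $3$ to $4$. We call $1$–$2$ and $3$–$4$ the *lanes*. A request is *straight* if it asks for exactly one passage along each lane, in either direction, and for nothing else. The piece $\mathrm{pair}(b)$ responds $0$ to all other requests.

**Lemma 4.5 (Tests).** *There are combinations of tidy gadgets with ports $1,2,3,4$ that respond $0$ to all requests that are not straight, and respond as follows to a straight request with atoms $A,A'$.*

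1. *The **node test** responds with $\chi_{\rm node}(A,A')$ times the response of $\mathrm{pair}(\mathbf 1)$.*
2. *For $a\in\Sigma$, the **edge test** for $a$ responds with $\chi_{\rm edge}(A,A')$ times the response of $\mathrm{pair}(\langle a\rangle)$.*

*Proof.* In all the pieces below, each port is attached to a single wire. A nonzero response therefore requires exactly two passages, which pair up the four ports. Let $A,A'$ be their atoms.

(1) We use simple wires labelled $\mathbf 1$ throughout. Let $X$ join all four ports to one junction. Both passages visit this junction. So $X$ responds $\chi_{\rm node}(A,A')\cdot1_B\otimes1_B$ for each of the three pairings.

Let $X'$ join ports $1,2$ to a junction $z$ and ports $3,4$ to a junction $z'$, and join $z$ to $z'$ by two wires. For the pairing $12|34$, a passage that uses a middle wire must revisit a junction. This is forbidden for simple atoms, so the response is $0$. For each of the other two pairings, each passage uses exactly one middle wire. There are two ways to do so, and the response is twice that of $X$.

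Hence $X-\frac12X'$ is the node test.

(2) Take junctions $t,h,t',h'$. Let $e$ be the piece "an $a$-edge from $t$ to $h$, minus the gadget with the same two ports and no edge". It responds like an edge, except that it responds $0$ to the empty request. Let $e'$ be the same piece from $t'$ to $h'$. Add $\mathrm{wire}(r_a)$ from $h$ to $t'$ and from $h'$ to $t$. Join the ports $1,2,3,4$ to $t,h',t',h$, respectively, by copies of $\mathrm{wire}(\mathbf 1)$.

Consider a nonzero term of the composition rule. Two wires are attached to $t$, and each is traversed once. Every visit to $t$ uses two traversals, so $e$ is traversed an even number of times. This number is nonzero, and by (P1) each passage traverses $e$ at most once. So both passages traverse $e$, and (P1) and (P3) give $\chi_{\rm edge}(A,A')=1$. Likewise both traverse $e'$. Consequently each visit to one of the four junctions combines a wire with $e$ or $e'$.

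Follow the passage that uses port $1$, starting from that port. It goes through $t$ to $h$. It must still traverse $e'$, so it continues to $t'$ and $h'$. It cannot return to $t$, since it would then traverse $e$ again. So it leaves through port $2$. The other passage is $3,t',h',t,h,4$, up to direction.

Conversely, this term is allowed whenever $\chi_{\rm edge}(A,A')=1$, because neither passage repeats a junction. Each lane contributes the appropriate component of $\langle a\rangle r_a\langle a\rangle=\langle a\rangle$. ∎

## 5 Small counterexamples

This section proves Theorem 3.2. Let $(G,\bar v)$ be a counterexample.

Call a diagram *normal* if it has a set $K$ of *core* junctions with the following properties.

- $K$ is a set of nodes of $G$ that contains the roots, and $|K|\le s+3D$.
- The pieces are wires, tests, and at most $D$ edges of $G$. These edges have both endpoints in $K$.
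- Exactly two ports are attached to each junction outside $K$.
- Every piece attached to a core junction, other than an edge of $G$, is a simple wire or a trail wire whose other port is outside $K$. We call these wires *ends*.

In a normal diagram, the wires and the lanes of tests link up into maximal chains through the junctions outside $K$. We call these chains *strands*, and their wires and lanes *members*. A strand is either *open*, running from an end to an end, or *closed*.

We use the following observation about any itinerary.

> (∗) A path that traverses a member belonging to a regular piece also traverses each neighbouring member that belongs to a regular piece.

Indeed, the piece is untouched, so the path extends beyond both ports of the member. It cannot use the same port again, because the response is nonzero. At a junction outside $K$ there is only one other port. If that port belongs to a regular piece, its passage runs along the neighbouring member.

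**Claim 5.1.** *There is a normal diagram with nonzero value.*

*Proof.* Regard $(G,\bar v)$ as a diagram with one piece for each edge. We first replace the edges and then the nodes.

*Edges.* For $a\in\Sigma$ and $0\le m\le s$, let $C_m(a)$ be the piece that joins two ports $p,q$ by $m$ chains. From $p$ to $q$, the $i$-th chain consists of:

1. $\mathrm{wire}(\mathbf 1)$ followed by $\mathrm{wire}(\langle a\rangle)$;
2. for each $j\ne i$, a copy of $\mathrm{wire}(r_a)$ followed by one lane of an edge test for $a$, whose other lane lies on chain $j$;
3. a final $\mathrm{wire}(\mathbf 1)$.

The product of the labels along a chain is $\langle a\rangle(r_a\langle a\rangle)^{m-1}=\langle a\rangle$.

The piece $C_m(a)$ responds only to requests for exactly $m$ passages, each going from one port to the other. There are $m!$ ways to assign these passages to the chains. Each contributes
$$\prod_{i<j}\chi_{\rm edge}(A_i,A_j)\cdot[a_1]\otimes\dots\otimes[a_m],$$
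where $a_i$ is $a$ or $a^-$ according to the direction of the $i$-th passage.

This expression is also the response of a single $a$-edge from $p$ to $q$. It vanishes for $m>s$, since the atoms cannot then be distinct. Hence
$$(\text{an }a\text{-edge})\ \approx\ \sum_{m=0}^s\frac1{m!}\,C_m(a).$$

Apply Lemma 4.3 to all the edges, expand the sums over $m$, and keep a term with nonzero value. At most $D$ edges of $G$ survive. Then write the first and last wire of every chain as the sum of a simple wire and a trail wire. Expand again, and keep a term with nonzero value.

*Nodes.* Let $v$ be a node of $G$ that is neither a root nor an endpoint of a surviving edge. Fuse the wires attached to $v$ into a *star*, in which $v$ is inner. The star responds $1_B\otimes\dots\otimes1_B$ to a request that satisfies the following conditions, and $0$ to any other request.

- The passages form a perfect matching of the ports.
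- Both wires of each passage have the kind of its atom.
- The atoms of any two passages by simple atoms have $\chi_{\rm node}=1$.

For each perfect matching of the ports that respects the kinds of the wires, build the following piece. Join each matched pair by a chain that begins and ends with a wire of that kind labelled $\mathbf 1$. Let any two chains of kind simple share one node test. The sum of these pieces has the same responses as the star. For an isolated node $v$, this sum is the empty gadget.

Apply Lemma 4.3 to all the stars, expand the sums over matchings, and keep a term with nonzero value. At most $D$ stars survive. Let $K$ be the set of remaining nodes of $G$. It consists of at most $s$ roots, $2D$ endpoints of edges and $D$ centres of stars. Splitting the fused pieces into their wires and tests gives a normal diagram. ∎

A core junction may still have huge degree, because a trail can revisit a node many times. The next claim deals with this.

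**Claim 5.2.** *There is a normal diagram with nonzero value and $O(s^3)$ strands.*

*Proof.* Choose a normal diagram $\mathcal D$ with nonzero value and as few ends as possible.

Let $P$ range over the sets of disjoint pairs of trail ends in which the two ends of each pair are attached to the same core junction. Obtain $\mathcal D^P$ by moving the core-side ports of each pair to a new junction, one for each pair. This diagram is normal, and it has fewer ends unless $P=\emptyset$. By minimality,
$$0\neq F(\mathcal D)=\sum_P(-1)^{|P|}F(\mathcal D^P)=\sum_P\ \sum_{I\text{ itinerary of }\mathcal D^P}(-1)^{|P|}\,w(I).\tag{1}$$
In the rest of this proof, "end" means an end of $\mathcal D$, whether or not it has been moved.

Call a pair of trail ends *switchable* in $(P,I)$ if:

- both are regular in $I$;
- some path passes directly from one to the other through their core-side ports;
- the junction at which it does so is either in $K$, or is new and not in the image of $\mu$.

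A regular wire is traversed only once, so different switchable pairs are disjoint.

A switchable pair can be *toggled*: it is added to $P$ if it meets in $K$, and removed from $P$ otherwise. Toggling moves a single internal visit of a trail atom between a core junction and a new junction. Conditions (M2)–(M4) say nothing about the internal nodes of trail atoms, and neither $\mu$ nor the edges used change. Toggling is therefore a weight-preserving bijection between the pairs (instance, match) of the two itineraries. It also preserves the touched pieces, the requests, and the set of switchable pairs.

Since toggling changes the parity of $|P|$, the terms of (1) that have a switchable pair cancel. So there is a term $(P,I)$ with $w(I)\ne0$ and no switchable pair. Fix a match with this itinerary, and count the ends.

- At most $D$ ends are irregular, by Lemma 4.2.
- At most $2s|K|$ ends are regular simple wires. Each takes part in an internal visit of a simple atom to a core junction. By (M2), there is at most one such visit for each atom and junction.
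- At most $2s$ ends are attached to new junctions in the image of $\mu$.
- Any other end is a regular trail wire, and its path extends beyond its core-side port into another piece. That piece is not a regular simple wire, since the kinds differ. It is not a regular trail wire, since the pair would be switchable. So the adjacent edge is a surviving edge of $G$, or the unique edge at the core-side port of an irregular end. There are at most $2D$ such edges. Each is traversed at most $s$ times, and each traversal is adjacent to at most two others. So there are at most $4sD$ ends of this sort.

Altogether there are $O(s^3)$ ends, and hence $O(s^3)$ open strands.

Finally, take an itinerary of $\mathcal D$ with nonzero weight. If all the members of a closed strand belonged to regular pieces, then by (∗) some path would go round the strand without ever ending. So every closed strand meets an irregular piece. Each piece has at most two members, so there are at most $2D$ closed strands. ∎

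Let $\sigma=O(s^3)$ be the number of strands in this diagram, and put $\beta=\sigma+4D$. For a test $T$, let $T^\circ$ be the piece $\mathrm{pair}(b)$ to which Lemma 4.5 compares it. *Removing* $T$ means replacing it by the two wires of $T^\circ$. This preserves normality and the number of strands.

**Claim 5.3.** *All but at most $8\beta^2$ tests can be removed so that the value remains nonzero.*

*Proof.* Choose an inclusion-minimal set $Y$ of tests such that removing all the others leaves a nonzero value, and remove the others. Suppose that $|Y|>8\beta^2$.

List all members in order, strand after strand, cutting each closed strand at an arbitrary place. Each test then has an earlier lane and a later lane. More than $4\beta^2$ tests of $Y$ use the same function $\chi\in\{\chi_{\rm node},\chi_{\rm edge}\}$. Sort them by their earlier lanes.

By the Erdős–Szekeres theorem [7], a sequence of more than $r^2$ distinct numbers has a monotone subsequence of length $r+1$. So among these tests there are $T_1,\dots,T_{2\beta}$ whose earlier lanes appear in increasing order and whose later lanes appear in monotone order.

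For every odd $i$, replace $T_i$ by $T_i-T_i^\circ$. By multilinearity and the minimality of $Y$, the value is unchanged. The new piece responds with $\chi-1$ times the response of $T_i^\circ$. In particular it responds only to straight requests, so (∗) still applies.

Take an itinerary with nonzero weight. If the $i$-th of our $2\beta$ pieces is regular, then the two atoms that traverse it satisfy
$$\chi=0\ \text{ if } i \text{ is odd},\qquad \chi=1\ \text{ if } i\text{ is even}.\tag{2}$$

At most $2D$ members belong to irregular pieces. Cut the list between strands, and on both sides of each such member. This gives at most $\sigma+4D=\beta$ intervals. An interval with two or more members contains only members of regular pieces. By (∗), they are all traversed by the same atom.

As $i$ runs from $1$ to $2\beta$, the interval containing the earlier lane changes at most $\beta-1$ times. The same holds for the later lane. There are $2\beta-1$ steps, so at some step from $i$ to $i+1$ neither interval changes. The two pieces involved are then regular and are traversed by the same two atoms. This contradicts (2). ∎

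*Proof of Theorem 3.2.* Take the diagram given by Claim 5.3. Its wires form at most $\sigma+16\beta^2$ maximal runs of consecutive wires along strands.

Suppose that there are more than $D$ disjoint pairs of consecutive wires. Fuse each pair into one piece, which has the responses of a single wire. By Lemma 4.3, we can replace at least one pair by a single wire and keep a nonzero value. This decreases the number of wires and does not increase the number of runs. Repeat the step as long as it applies.

A run of $r$ wires contains $\lfloor r/2\rfloor$ disjoint pairs. So at the end there are at most $2D+\sigma+16\beta^2$ wires.

The diagram now has $O(\beta^2)=O(s^6)$ pieces and junctions, and every gadget has size $O(s^3)$. Since its value is nonzero, some instance is a counterexample. This instance has $O(s^9)$ nodes and edges.

By tidiness, an edge of a wire or test is parallel to no other edge of the instance, even if several ports are attached to the same junction. All remaining edges come from $G$ and keep their endpoints. So the instance is duplicate-free if $G$ is. ∎

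## 6 Complexity and node labels

*Proof of Theorem 3.3.* (1) The map $(Q,G,\bar v)\mapsto Q(G,\bar v)$ is in #P. A machine guesses a disjunct, the map $\mu$, the trails and an accepting run on each trail, and checks the conditions on a match. All these objects have polynomial size, because a trail uses each edge at most once.

Hence $F$ is a GapP function of $(Q_1,Q_2,G,\bar v)$. GapP is closed under products, and under sums that range over all strings of polynomial length [8]. So
$$\sum_{(G,\bar v)}F(G,\bar v)^2$$
is a GapP function of $(Q_1,Q_2)$, where the sum ranges over the encodings of all pairs within the bound of Theorem 3.2. For the second version of the problem, we sum over duplicate-free pairs only. The sum is zero exactly when the queries are equivalent.

For hardness, consider the problem of deciding whether two Boolean formulas $\varphi_1,\varphi_2$ have equally many models. It is C₌P-complete, by the parsimonious form of the Cook–Levin theorem. Let $Q_i$ have output $(z_0,z_1)$, no atoms, and a variable $y_j$ for each variable of $\varphi_i$. Its guard says that:

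- $\mu(z_0)\ne\mu(z_1)$;
- each $\mu(y_j)$ equals $\mu(z_0)$ or $\mu(z_1)$;
- the truth values of the statements $\mu(y_j)=\mu(z_1)$ satisfy $\varphi_i$.

The multiplicity of a pair of distinct nodes is then the number of models of $\varphi_i$. All other multiplicities are zero.

(2) Convert the expressions into deterministic automata of exponential size and apply (1), using C₌P ⊆ PSPACE.

For hardness, take expressions $L_1,L_2$ over $\Sigma$ and the queries $x\xrightarrow{L_i}y$ with output $(x,y)$. On a directed path that spells $u$, the pair of endpoints has multiplicity $1$ if $u\in L_i$ and $0$ otherwise, under each of the four semantics. So the queries are equivalent exactly when $L_1$ and $L_2$ define the same language. Deciding this is PSPACE-hard [17]. ∎

**Node labels.** A *schema* consists of a finite set of node types, together with a source type and a target type for each letter of $\Sigma$. A database *conforms* to the schema if each node carries one type and each edge joins nodes of the types prescribed by its label. We allow guards to test the type of $\mu(x)$.

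Node-labelled graphs are a special case. Make one copy of each edge label for each pair of node labels, so that the automata can read the labels of the nodes they pass.

**Corollary 6.1.** *Theorem 3.2 and the upper bounds of Theorem 3.3 hold over the databases that conform to an explicitly given schema, with $s$ multiplied by the number of types.*

*Proof.* Define $M$ using the product of each automaton with the schema, so that a state records the current type. This preserves the weights of well-typed nonempty words, and ill-typed words get the zero matrix. Let $E_t$ be the projection onto the states of type $t$. Then $R$ is the direct sum of the spaces $E_tRE_{t'}$, and $E_tRE_{t'}$ is spanned by the matrices of the words that lead from type $t$ to type $t'$.

The space $J'=\sum_{t,t'}E_tJE_{t'}$ is an ideal of $R$ that contains $J$. It satisfies $J'^3\subseteq RJ'R\subseteq J$, so it is nilpotent and equals $J$. The decomposition by pairs of types therefore passes to $B$ and to $S$.

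Taking components in Lemma 4.1 gives three facts. The $(t,t)$ component $\mathbf 1_t$ of $\mathbf 1$ acts as a unit at type $t$. The element $r_a$ can be chosen to lead from the target type of $a$ to its source type. Every element of a component is a combination of long words from that component.

Now repeat §§4.3–5, using $\mathbf 1_t$ in place of $\mathbf 1$ between junctions of type $t$. Every instance then conforms to the schema. The types tested by the guard are determined by the itinerary, so the arguments are otherwise unchanged. ∎

## 7 Discussion and Outlook

Under atom-injective semantics, no algorithm decides whether two CRPQs always return the same set of answers. We have shown that one can decide whether they always return the same bag. The same procedure handles simple paths, trails and their combinations. Theorem 3.2 uses nothing about the matrices $M(a)$ except that they are rational, so it also applies when path weights are given by automata with rational coefficients.

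Two complexity questions remain open. For arbitrary regular expressions, we have not closed the gap between PSPACE and EXPSPACE. For unambiguous automata, our hardness proof uses guards, so we obtain only the C₌P upper bound for each of the four semantics of §2.1 on its own. We have also made no attempt to optimize the exponent in Theorem 3.2. A much smaller bound would matter for practical equivalence testing.

Several features of real languages lie outside our class. Duplicate elimination cannot be added in general, because of the undecidability result of [9]. Shortest-path selectors are not handled by our method, since wires change the lengths of paths. Comparisons of data values along a path would need a substitute for the finite-dimensional algebra of §4.1. Whether bag equivalence stays decidable with either of these last two features is a natural next question.

## References

[1] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Containment of conjunctive regular path queries with inverse. KR 2000.

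[2] S. Chaudhuri, M. Y. Vardi. Optimization of real conjunctive queries. PODS 1993.

[3] M. Chen, T. J. Green. Bag equivalence of bounded symmetry-degree conjunctive queries with inequalities. AMW 2011.

[4] S. Cohen. Few rows tell them apart: equivalence of queries mixing set and bag semantics. arXiv:2609.09978, 2026.

[5] S. Cohen, W. Nutt, Y. Sagiv. Deciding equivalences among conjunctive aggregate queries. *J. ACM* 54(2), 2007.

[6] A. Deutsch et al. Graph pattern matching in GQL and SQL/PGQ. SIGMOD 2022.

[7] P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.

[8] S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.* 48(1), 1994.

[9] D. Figueira, M. Romero. Conjunctive regular path queries under injective semantics. PODS 2023. arXiv:2304.06232.

[10] N. Francis et al. Cypher: an evolving query language for property graphs. SIGMOD 2018.

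[11] P. Frankl, J. Pach. On the number of sets in a null t-design. *European J. Combin.* 4, 1983.

[12] I. N. Herstein. *Noncommutative Rings*. Mathematical Association of America, 1968.

[13] Y. E. Ioannidis, R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Trans. Database Syst.* 20(3), 1995.

[14] L. Lovász, B. Szegedy. Contractors and connectors of graph algebras. *J. Graph Theory* 60(1), 2009.

[15] W. Martens et al. Representing paths in graph database pattern matching. *Proc. VLDB Endow.* 16, 2023. arXiv:2207.13541.

[16] M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.

[17] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

[18] L. Tang, W. Dou, Y. Zheng, L. Xu, W. Wang, J. Wei, T. Huang. Proving Cypher query equivalence. arXiv:2504.15742, 2025.

[19] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3), 1979.

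[20] Diophantus strikes back: undecidability of bag containment. arXiv:2612.33121, 2026.

[21] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
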